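# Cube-Root Complexity of Deterministic Gauss–Newton-Type Methods for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone linear complementarity problems in $n$ variables, we determine how the required number of convex subproblems grows with $n$. A trust-region Gauss–Newton algorithm is proposed whose subproblem is an always feasible convex quadratic program. From a centered strictly feasible point, it reduces the complementarity gap by a factor $\varepsilon$ in $O(n^{1/3}\log(1/\varepsilon))$ iterations, independently of the conditioning of the matrix. Conversely, for every $\varepsilon<1/64$, a deterministic method that accesses the matrix only through convex subproblems in $(x,F(x))$ needs $\Omega(n^{1/3})$ of them. These subproblems may be nonsmooth, nonseparable and constrained, provided that they have bounded sublevel sets and satisfy a standard constraint qualification. Both bounds count subproblems, not arithmetic operations.

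## 1. Introduction

Let $F(x)=Mx+q$, where $M\in\mathbb R^{n\times n}$ is monotone, that is, $d^TMd\ge0$ for all $d$. Symmetry is not assumed. The linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

A point satisfying the two inequalities is *feasible*, and $f(x)=x^TF(x)$ is its *gap*. We write $e=(1,\dots,1)^T$, $\|\cdot\|$ for the Euclidean and spectral norms, and $P_W$ for the orthogonal projector onto a subspace $W$.

A common approach to linear and nonlinear complementarity problems is to insert the linearization of $F$ into a convex model and minimize the model. Wu, Cao and Wang [1] use a bound-constrained Gauss–Newton model of the smoothed Fischer–Burmeister function, together with the filter of [2]. Convex composite Gauss–Newton methods [3], constrained Levenberg–Marquardt methods [4], the LP-Newton method [5] and successive linear programming [6] follow the same pattern. For problem (1), their subproblems have the form

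$$\min_x\ \psi(x,F(x)),\tag{2}$$

where $\psi$ is a convex function chosen by the method, equal to $+\infty$ outside the constraints.

In most experiments of [1], the iteration count changes little between $n=100$ and $n=1000$, and the analysis there gives no rate. This suggests two questions. Can some choice of models and acceptance rules make the number of subproblems independent of the dimension and of the conditioning? If not, what is the best dependence on the dimension?

Earlier work answers neither question. The Levenberg–Marquardt bounds of Ueda and Yamashita [7] involve problem-dependent constants. The classical bound free of such constants is $O(\sqrt n\log(1/\varepsilon))$, attained by interior-point methods with one linear system per iteration [8]. Vladu [9] lowered the exponent to $1/3$ for symmetric M-matrices. On the other side, Todd and Ye [10] proved an $\Omega(n^{1/3})$ bound for a family of long-step interior-point methods for linear programming. There are also lower bounds for matrix–vector products [11, 12] and for linearizations of nonlinear systems [13]. These do not apply to (2), a single instance of which can solve a whole linear program (Example 4).

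We prove the following for problems with the centered starting point $F(e)=e$.

- An explicit trust-region method finds a feasible point with gap at most $\varepsilon n$ after $O(n^{1/3}\log(1/\varepsilon))$ quadratic subproblems (Theorem 1).
- Every deterministic method that sees $M$ only through regular subproblems (2), as defined in Section 2.1, needs $\Omega(n^{1/3})$ of them to find a feasible point with gap below $n/64$ (Theorem 2).

Thus the answer to the first question is no, and the optimal exponent is $1/3$. This is not a statement about running time. Indeed, (1) is itself equivalent to the convex quadratic program of minimizing $f$ over the feasible set. That program is not of the form (2), because $x^Ts$ is not convex in $(x,s)$.

Several ingredients come from elsewhere. Square roots of the complementarity products were used by Darvay [14]. The balance between ordinary steps and steps that enlarge a few coordinates is in the spirit of [9, 15, 16]. The lower bound uses a resisting oracle, as in [11], and the barrier argument of Batson, Spielman and Srivastava [17]. The main new step is a way of resisting an arbitrary convex function (Lemmas 7 and 10).

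Section 2 describes the model and the algorithm, and Section 3 proves the rate of convergence. Section 4 proves the lower bound. Section 5 gives examples of methods that it covers, and Section 6 concludes.

## 2. The Algorithm and Preliminaries

We first specify the methods under consideration and then present one of them.

### 2.1. Convex Subproblems

Subproblem (2) is *regular* if $\psi:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, has bounded sublevel sets, and satisfies

$$0\in\operatorname{int}\{s-F(x):\psi(x,s)<+\infty\}.\tag{3}$$

Condition (3) says that the subproblem stays feasible under small perturbations of $q$. It is automatic if $\psi$ is finite, or if its constraints are consistent and involve only $x$.

An *answer* to (2) consists of a minimizer $x$, the value $F(x)$, and a subgradient $(g_x,g_s)\in\partial\psi(x,F(x))$ with $g_x+M^Tg_s=0$. Every regular subproblem has an answer (Lemma 5). If there are several, any one may be returned.

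Let $\mathcal M_n$ be the class of monotone problems (1) with $F(e)=e$. Let $\mathcal M_n'$ be the subclass with $\|M\|\le n$ and $d^TMd>0$ for $d\neq0$. A *method* for one of these classes is a deterministic rule that, from $n$ and the previous answers, either chooses the next $\psi$ or stops and outputs a point. On every instance of the class, each subproblem that it poses must be regular. Computation between subproblems is unrestricted.

### 2.2. Equivalent Model and Trust-Region Subproblem

On the feasible set, $f=\|\Phi\|^2$, where $\Phi_i(x)=\sqrt{x_iF_i(x)}$. At a strictly feasible iterate $x_k$, put

$$s_k=F(x_k),\qquad f_k=f(x_k),\qquad \Phi_k=\Phi(x_k),\qquad J_k=\Phi'(x_k).$$

The linearization $L_k(x)=\Phi_k+J_k(x-x_k)$ has components

$$L_{k,i}(x)=\frac{s_{k,i}x_i+x_{k,i}F_i(x)}{2\Phi_{k,i}}.\tag{4}$$

By the arithmetic–geometric mean inequality, $L_k(x)\ge\Phi(x)$ for every feasible $x$.

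Given a radius $\alpha$ and a parameter $\mu_k>0$, the trial step solves

$$\begin{aligned}\min_d\quad&\|\Phi_k+J_kd\|^2\\ \text{s.t.}\quad&d\ge-\alpha x_k,\quad Md\ge-\alpha s_k,\quad J_kd\ge-\alpha(\Phi_k-\mu_ke).\end{aligned}\tag{5}$$

The trust region is one-sided: a component may decrease only by the fraction $\alpha$, but it may increase by any factor. By (4), problem (5) has the form (2) in the variable $x_k+d$, with $\psi$ determined by $x_k,s_k,\mu_k$ and $\alpha$.

In terms of $\hat x=x_k+d/\alpha$, the objective is $\|(1-\alpha)\Phi_k+\alpha L_k(\hat x)\|^2$, and the constraints are

$$\hat x\ge0,\qquad F(\hat x)\ge0,\qquad L_k(\hat x)\ge\mu_ke.\tag{6}$$

### 2.3. A Trust-Region Algorithm for LCPs

**Algorithm 1.**

*Step 0: initialization.* Given a strictly feasible $x_0$ and $\varepsilon\in(0,1)$, set $k=0$ and

$$\nu=\frac{5f_0}{\min_ix_{0,i}s_{0,i}},\quad N=\lceil60\nu^{1/3}\rceil,\quad\alpha=\frac1{2N},\quad\theta=0.9^{1/(2N)},\quad\mu_0=\sqrt{f_0/\nu}.$$

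*Step 1: stopping test.* If $f_k\le\varepsilon f_0$, stop.

*Step 2: trial step.* Compute a solution $d_k$ of (5).

*Step 3: update.* Set $x_{k+1}=x_k+d_k$, $\mu_{k+1}=\theta\mu_k$ and $k:=k+1$. Go to Step 1.

Note that $\nu\ge5n$, with equality for a centered starting point.

## 3. Analysis for Global Convergence

We use the following assumptions throughout this section.

A1. $M$ is monotone.

A2. $x_0>0$ and $F(x_0)>0$.

Write

$$\hat x_k=x_k+d_k/\alpha,\qquad\lambda_k=L_k(\hat x_k),\qquad\omega_k=(1-\alpha)\Phi_k+\alpha\lambda_k=L_k(x_{k+1}).$$

### 3.1. Well Definedness

**Lemma 1** (see [8, 18]). *For every $\mu>0$ there is a strictly feasible point $x(\mu)$ with $\Phi(x(\mu))=\mu e$.*

**Lemma 2.** *Every iterate is strictly feasible and satisfies $\Phi_k\ge\mu_ke$. Subproblem (5) is regular, $d=0$ is feasible for it, and*

$$x_{k+1}\ge(1-\alpha)x_k,\qquad s_{k+1}\ge(1-\alpha)s_k,\tag{7}$$

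$$f_{k+1}\le\|\omega_k\|^2\le f_k,\tag{8}$$

$$\Phi_{k+1,i}^2\ge(1-\alpha)^2\Phi_{k,i}^2+2\alpha(1-\alpha)\Phi_{k,i}\lambda_{k,i}.\tag{9}$$

*Proof.* The first assertion holds for $k=0$. Suppose that it holds for $k$. Then $d=0$ is feasible. The constraints force the trial pair $(x,s)$ to be nonnegative, so (4) shows that the sublevel sets are bounded. The point $\hat x=x(2\mu_k)$ satisfies (6) strictly, which gives (3).

The inequalities (7) are constraints of (5), so $x_{k+1}$ is strictly feasible. The first inequality in (8) follows from $L_k\ge\Phi$, and the second from comparison with $d=0$. To obtain (9), multiply the $i$th components of $(1-\alpha)x_k+\alpha\hat x_k$ and $(1-\alpha)s_k+\alpha F(\hat x_k)$ and discard the term $\alpha^2\hat x_{k,i}F_i(\hat x_k)\ge0$.

Since $\Phi_k,\lambda_k\ge\mu_ke$, (9) gives $\Phi_{k+1,i}^2\ge(1-\alpha^2)\mu_k^2$. Finally, $(1-\alpha^2)^N\ge1-\alpha/2\ge0.9$, so $1-\alpha^2\ge\theta^2$ and $\Phi_{k+1}\ge\mu_{k+1}e$. □

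As in [1], no restoration procedure is needed.

### 3.2. Rate of Convergence

Fix an iteration $l$, and let $x^*=x(\mu_l)$ and $s^*=F(x^*)$. For $k\ge l$, define the nonnegative numbers

$$p_{k,i}=s_{k,i}x_i^*+x_{k,i}s_i^*,\qquad t_{k,i}=\frac{2\alpha\lambda_{k,i}}{\Phi_{k,i}}.$$

**Lemma 3.** *For $k\ge l$, we have $\sum_ip_{k,i}\le f_k+n\mu_l^2$ and*

$$f_{k+1}\le f_k-\frac\alpha2(f_k-n\mu_l^2)+\frac\alpha4\sum_it_{k,i}p_{k,i}.\tag{10}$$

*Proof.* The first inequality is $(x_k-x^*)^T(s_k-s^*)\ge0$.

Let $\lambda^*=L_k(x^*)$, so that $\lambda_i^*=p_{k,i}/(2\Phi_{k,i})$. Since $\lambda^*\ge\mu_le\ge\mu_ke$, the point $x^*$ satisfies (6). Optimality of $\hat x_k$ gives $\omega_k^T\lambda_k\le\omega_k^T\lambda^*$. By (8), $\omega_k^T\Phi_k\le f_k$, and hence

$$f_{k+1}\le(1-\alpha)\omega_k^T\Phi_k+\alpha\omega_k^T\lambda_k\le(1-\alpha)f_k+\alpha\omega_k^T\lambda^*.$$

It remains to substitute

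$$\omega_k^T\lambda^*=\frac{1-\alpha}2\sum_ip_{k,i}+\frac14\sum_it_{k,i}p_{k,i}.\qquad\square$$

The last term of (10) may cancel the progress of a single step. However, a large $t_{k,i}$ enlarges $\Phi_{k,i}$, and the trust region prevents it from shrinking again quickly.

**Lemma 4.** *If $f_l\le\nu\mu_l^2$, then $\sum_{k=l}^{l+N-1}t_{k,i}\le1/(16\alpha)$ for every $i$.*

*Proof.* Fix $i$ and put $\phi_k=(1-\alpha)^{l-k}\Phi_{k,i}$ for $l\le k\le l+N$. By (9),

$$\phi_{k+1}^2\ge(1+t_{k,i})\phi_k^2.$$

Since $(1-\alpha)^N\ge1/2$, we have $\mu_l\le\phi_k\le2\Phi_{k,i}\le2\sqrt\nu\,\mu_l$. By (8) and nonnegativity, $(1-\alpha)^2f_k+\alpha^2\|\lambda_k\|^2\le f_k$. Thus $\alpha^2\|\lambda_k\|^2\le2\alpha\nu\mu_l^2$, and

$$t_{k,i}\le4\sqrt{2\alpha\nu}\,\mu_l/\phi_k.$$

Group the indices $k\in[l,l+N-1]$ by the integer $j\ge0$ for which $2^j\mu_l\le\phi_k<2^{j+1}\mu_l$. There are at most $2+\frac12\log_2\nu$ groups, and each consists of consecutive indices.

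Over all indices of a group except the last, the product of the numbers $1+t_{k,i}$ is less than $4$, so these $t_{k,i}$ sum to less than $3$. The last index contributes at most $4\sqrt{2\alpha\nu}\,2^{-j}$. Therefore

$$\sum_kt_{k,i}\le8\sqrt{2\alpha\nu}+6+\tfrac32\log_2\nu.$$

We have $\alpha\le1/(120\nu^{1/3})$, and $6+\frac32\log_2\nu\le6\nu^{1/3}$ for $\nu\ge5$. Hence $\alpha\sum_kt_{k,i}\le0.01+0.05<1/16$. □

**Theorem 1.** *Suppose that A1 and A2 hold. Then the iterates of Algorithm 1 satisfy*

$$f_k\le0.9^{\lfloor k/N\rfloor}f_0.$$

*In particular, on $\mathcal M_n$ with $x_0=e$, the algorithm finds a feasible point with gap at most $\varepsilon n$ after at most $\lceil60(5n)^{1/3}\rceil\,\lceil10\ln(1/\varepsilon)\rceil$ subproblems.*

*Proof.* We have $\nu\mu_{jN}^2=0.9^jf_0$, and $f_k$ is nonincreasing. It therefore suffices to show that $f_l\le\nu\mu_l^2$ implies $f_{l+N}\le0.9\nu\mu_l^2$.

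*Case 1: $f_l<4n\mu_l^2$.* The claim follows from $\nu\ge5n$.

*Case 2: $f_l\ge4n\mu_l^2$.* By (7), $p_{k,i}\le2p_{l+N,i}$ for $l\le k\le l+N$. Lemmas 3 and 4 give

$$\frac\alpha4\sum_{k=l}^{l+N-1}\sum_it_{k,i}p_{k,i}\le\frac1{32}\sum_ip_{l+N,i}\le\frac{f_l}{16}.$$

Summing (10) and using $N\alpha=1/2$, we obtain

$$f_{l+N}\le f_l-\tfrac14\left(f_{l+N}-\tfrac14f_l\right)+\tfrac1{16}f_l.$$

This is $f_{l+N}\le0.9f_l$. □

## 4. Analysis for the Lower Bound

We construct a hard instance while a given method runs. The auxiliary notation of Section 3 is no longer used.

### 4.1. Equivalent Model and Technical Lemmas

Introduce variables $z=(w,y)$ by

$$x=e+w+y,\qquad s=e+w-y,\tag{11}$$

and regard $\psi$ as a function of $z$. For any two points,

$$(x-x')^T(s-s')=\|w-w'\|^2-\|y-y'\|^2.$$

A matrix $Q$ with $\|Q\|<1$ defines the instance $M=(I-Q)(I+Q)^{-1}$, $q=e-Me$. For this instance,

$$s-F(x)=-(I+M)(y-Qw).$$

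Thus $s=F(x)$ means $y=Qw$. Moreover, $d^TMd>0$ for $d\ne0$, and $\|M\|\le2/(1-\|Q\|)$.

An answer is now a point $z=(w,Qw)$ together with a subgradient $(-Q^Tg,g)\in\partial\psi(z)$. Such a subgradient certifies optimality. Consequently, the same answer is valid for every $Q'$ with $Q'w=Qw$ and $Q'^Tg=Q^Tg$.

Fix

$$K=\lfloor10^{-7}n^{1/3}\rfloor\ge2,\qquad\eta=\frac{10^{-6}}K,\qquad\beta=1-\frac1K,\qquad\rho=48\sqrt{K/n}.\tag{12}$$

Then $\rho\le10^{-8}$ and $4/\eta^2\le n$. No attempt is made to optimize the constants.

**Lemma 5.** *A regular subproblem has an answer at each of its minimizers, and a minimizer exists. Suppose that $Q_\gamma$ depends continuously on $\gamma$ in a compact interval and that $\psi$ is regular for every $Q_\gamma$. Then*

$$\Gamma=\{(\gamma,z):z\text{ minimizes }\psi\text{ subject to }y=Q_\gamma w\}$$

*is connected.*

*Proof.* Minimizers exist because the sublevel sets are compact. By (3), the convex function $r\mapsto\inf\{\psi(x,s):s-F(x)=r\}$ is finite near $0$. If $g_s$ is a subgradient of it at $0$, then $(-M^Tg_s,g_s)$ is a subgradient of $\psi$ at every minimizer.

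We next show that the optimal value $m(\gamma)$ is upper semicontinuous. Fix $(\gamma,z)\in\Gamma$. By (3), there is a polytope $\Pi\subset\operatorname{dom}\psi$ whose image under $(w,y)\mapsto y-Q_{\gamma'}w$ contains a fixed ball about $0$ for all $\gamma'$ near $\gamma$. The image of $z$ tends to $0$ as $\gamma'\to\gamma$. Hence some point $(1-\tau)z+\tau z'$, with $z'\in\Pi$ and $\tau\to0$, is feasible for $\gamma'$. Since $\psi$ is bounded above on $\Pi$, convexity gives $\limsup m(\gamma')\le m(\gamma)$.

It follows that $\Gamma$ is closed and bounded. Its fibers over the interval are nonempty and convex, so it is connected. □

We call the sets $\{2j-1,2j\}$, $1\le j\le n/2$, *pairs*. The next lemma adapts the upper barrier argument of [17].

**Lemma 6.** *Let matrices $N_1,\dots,N_K\in\mathbb R^{8K\times n}$ of norm at most $1$ arrive one at a time, each possibly depending on the earlier choices. After seeing $N_k$, one can choose an unused pair so that*

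$$\Big\|\sum_{i\le k}Z_iZ_i^T\Big\|\le\frac{144K}n=\frac{\rho^2}{16},$$

*where $Z_i$ consists of the two columns of $N_i$ indexed by the $i$th chosen pair.*

*Proof.* Let $A_k$ denote the sum and put $\tau_k=16(8K+k)/n$. We maintain $A_k\prec\tau_kI$ and $\operatorname{tr}(\tau_kI-A_k)^{-1}\le n/16$. Both hold for $k=0$.

Let $R=(\tau_kI-A_{k-1})^{-1}$. Comparing eigenvalues gives

$$\operatorname{tr}R+\frac{16}n\operatorname{tr}R^2\le\operatorname{tr}(\tau_{k-1}I-A_{k-1})^{-1}\le\frac n{16}.$$

There are at least $n/4$ unused pairs, and their column blocks satisfy $\sum ZZ^T\preceq I$. By averaging, one of them has

$$\frac{\operatorname{tr}Z^TRZ}{\operatorname{tr}R}+\frac{\operatorname{tr}Z^TR^2Z}{\operatorname{tr}R^2}\le\frac8n.$$

For this pair $\|Z^TRZ\|\le1/2$, so $R^{-1}-ZZ^T\succ0$. The Woodbury formula bounds the trace of its inverse by $\operatorname{tr}R+2\operatorname{tr}Z^TR^2Z\le n/16$. □

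### 4.2. The Resisting Oracle

For a pair $j$ and an *orientation* $o\in\{-1,1\}^2$, let

$$\bar u^{j}=\frac{e_{2j-1}+e_{2j}}{\sqrt2},\qquad\bar v^{j,o}=\frac{o_1e_{2j-1}+o_2e_{2j}}{\sqrt2},$$

where $e_i$ is the $i$th coordinate vector. Moving along $(\bar u^j,\bar v^{j,o})$ increases exactly one of $x_i,s_i$ for each index $i$ of the pair.

The hard matrix is a chain with one link, close to such a direction, for each subproblem. A vector $c$ measures what the existing links pass to the next one. All answers will satisfy $c^Tw=0$, so later links do not affect them.

The difficulty is that an inequality-constrained subproblem can try all orientations at once. However, a convex function that is small in all orientations is also small at a mixture of them. We make this mixture available to the subproblem as a decoy.

The state of the construction consists of a matrix $Q$, a vector $c$ and subspaces $W,Y\subset\mathbb R^n$. Put

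$$\mathcal R(w,y)=(P_{W^\perp}w,\ y-Qw).$$

Let $B_{j,o}$ be the set of points $z=(w,y)$ with $y-Qw\in Y^\perp$ such that, for some $t\in\mathbb R$,

$$\|\mathcal Rz-t(\bar u^j,\bar v^{j,o})\|\le|t|/20,\qquad|c^Tw|\le4|t|.\tag{13}$$

This set is closed and contains $0$.

**Lemma 7.** *Let $\psi$ be convex and lower semicontinuous with bounded sublevel sets. There is a point $z^\circ=(w^\circ,y^\circ)$ for which $(p^\circ,r^\circ)=\mathcal Rz^\circ$ satisfies*

$$r^\circ\in Y^\perp,\qquad\|r^\circ\|\le0.8\|p^\circ\|,\qquad|c^Tw^\circ|\le5\|p^\circ\|,\tag{14}$$

*and every pair $j$ has an orientation $o$ with $\psi\ge\psi(z^\circ)$ on $B_{j,o}$.*

*Proof.* Let $m^*=\min_j\max_o\min_{B_{j,o}}\psi$, possibly $+\infty$, and let $j_0$ attain the outer minimum. It suffices to find $z^\circ$ satisfying (14) and $\psi(z^\circ)\le m^*$.

Take a minimizer in each of the four sets $B_{j_0,o}$, together with a number $t$ as in (13). If one of these numbers is zero, the corresponding point has $\mathcal Rz=0$ and $c^Tw=0$, and it serves as $z^\circ$.

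Otherwise, two of the points, say $z^1$ and $z^2$, have $t_1t_2>0$. Set

$$z^\circ=\frac{t_2z^1+t_1z^2}{t_1+t_2},\qquad t=\frac{2t_1t_2}{t_1+t_2}.$$

Convexity gives $\psi(z^\circ)\le m^*$. Also $|c^Tw^\circ|\le4|t|$, and $\mathcal Rz^\circ$ lies within $|t|/20$ of

$$t\left(\bar u^{j_0},\ \tfrac12(\bar v^{j_0,o^1}+\bar v^{j_0,o^2})\right).$$

The two orientations differ, so the average has norm at most $1/\sqrt2$. Hence $\|p^\circ\|\ge0.95|t|$ and $\|r^\circ\|\le0.76|t|$, which proves (14). □

Below, $U_k,V_k,\bar U_k,\bar V_k$ denote the matrices with columns $u_i,v_i,\bar u_i,\bar v_i$, $i\le k$, respectively.

**Algorithm 2.** A resisting oracle.

*Step 0: initialization.* Set $Q_0=0$, $c_0=-e/\sqrt{4\eta n}$, $W_0=\operatorname{span}\{e\}$ and $Y_0=\{0\}$. For $k=1,\dots,K$, perform Steps 1–4, writing $Q,c,W,Y$ for the state after round $k-1$.

*Step 1: choose a decoy.* Receive $\psi$ and take $z^\circ$ from Lemma 7. Let $a=p^\circ/\|p^\circ\|^2$, or $a=0$ if $p^\circ=0$. Set

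$$\tilde c=c-(c^Tw^\circ)a,\qquad W'=W+\mathbb Rp^\circ,\qquad Y'=Y+\mathbb Rr^\circ.$$

*Step 2: choose a link.* Let $N_k$ be one half of the matrix obtained by stacking four blocks:

- two blocks whose rows are orthonormal bases of $W'$ and of $Y'$, extending the bases of earlier rounds, each padded with zeros to $3K$ rows;
- the blocks $\rho^{-1}(\bar U_{k-1}-U_{k-1})^T$ and $\rho^{-1}(\bar V_{k-1}-V_{k-1})^T$, each padded with zeros to $K$ rows.

Choose a pair $j$ by Lemma 6 and its orientation $o$ by Lemma 7. Put $\bar u_k=\bar u^j$ and $\bar v_k=\bar v^{j,o}$. Let $u_k$ and $v_k$ be their normalized projections onto $W'^\perp$ and $Y'^\perp$, respectively.

*Step 3: answer.* For $\gamma\in[3/4,5/4]$, define

$$\begin{gathered}\xi_\gamma=\frac{u_k+\eta\gamma\tilde c}{1+\eta},\qquad\ell_\gamma=\gamma\xi_\gamma+(1-\gamma^2)\tilde c,\\ Q^\gamma=Q+r^\circ a^T+v_k(2\xi_\gamma-u_k)^T.\end{gathered}\tag{15}$$

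Let $p(w)$ be the projection of $w$ onto $(W+\mathbb Ru_k)^\perp$. Choose $\gamma=\gamma_k$ and a minimizer $(w_k,y_k)$ of $\psi$ subject to $y=Q^\gamma w$ such that

$$|\ell_\gamma^Tw_k|\le150\|p(w_k)\|.\tag{16}$$

Return this point with a subgradient $(-(Q^\gamma)^Tg_k,g_k)$.

*Step 4: update.* Let $\Omega_k=\operatorname{span}\{p^\circ,p(w_k)\}$. Let $b=(\ell_\gamma^Tw_k)\,p(w_k)/\|p(w_k)\|^2$, or $b=0$ if $p(w_k)=0$. Set

$$Q_k=Q^\gamma,\qquad c_k=\beta(\ell_\gamma-b),\qquad W_k=W\oplus\mathbb Ru_k\oplus\Omega_k,\tag{17}$$

and $Y_k=Y'+\operatorname{span}\{v_k,g_k\}$.

The sum in (17) is orthogonal, and the range of $Q_k$ lies in $Y_k$. Each subspace gains at most three dimensions per round, so the blocks in Step 2 have enough rows.

For a vector $w$, we use the scalars

$$X=\xi_\gamma^Tw,\qquad C=\tilde c^Tw,\qquad S=\eta(X-\g C).$$

Here and below $\g$ stands for $\gamma$. By (15),

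$$u_k^Tw=X+S,\qquad(2\xi_\gamma-u_k)^Tw=X-S,\qquad\ell_\gamma^Tw=\gamma X+(1-\gamma^2)C.\tag{18}$$

### 4.3. Well Definedness

The next three lemmas show, by induction on the round, that Algorithm 2 can be carried out against any method for $\mathcal M_n'$.

**Lemma 8.** *Step 2 is well defined, and*

$$\|\bar U_k-U_k\|\le\rho,\qquad\|U_k^T(\bar U_k-U_k)\|\le\rho^2.\tag{19}$$

*The same inequalities hold for $V_k$ and $\bar V_k$.*

*Proof.* By induction, each of the four blocks has norm at most $1$, so $\|N_k\|\le1$. By Lemma 6, the matrix with columns $N_i\bar u_i$, $i\le k$, has norm at most $\rho/4$.

Let $P_i$ be the projector onto the space $W'$ of round $i$. The first block shows that the matrix with columns $P_i\bar u_i$ has norm at most $\rho/2$. In particular, $u_k$ is defined, and

$$\bar u_i-u_i=P_i\bar u_i-\delta_iu_i,\qquad0\le\delta_i=1-\sqrt{1-\|P_i\bar u_i\|^2}\le\rho^2/4.$$

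The vectors $u_i$ are orthonormal, so the first inequality follows.

Since $\bar u_i\in W_i$, the matrix $U_k^T(\bar U_k-U_k)$ is upper triangular with diagonal entries $-\delta_i$. Distinct pairs are disjoint. Its $(m,i)$ entry for $m<i$ is therefore

$$u_m^T\bar u_i=-(\bar u_m-u_m)^T\bar u_i.$$

The third block bounds the norm of this strictly upper triangular part by $\rho^2/2$. This proves the second inequality. For $V_k$, use the second and fourth blocks. □

**Lemma 9.** *Let $Q_k,c_k,W_k$ be given by (17), with any $\gamma\in[3/4,5/4]$, any subspace $\Omega_k\ni p^\circ$ orthogonal to $W+\mathbb Ru_k$, and any $b\in\Omega_k$ with $\|b\|\le150$. Then, for all $w$,*

$$\|w\|^2-\|Q_kw\|^2\ge2\eta(c_k^Tw)^2+\tfrac1{10}\|w-U_kU_k^Tw\|^2+\eta^2\|U_k^Tw\|^2.\tag{20}$$

*In particular, every $Q^\gamma$ defines an instance of $\mathcal M_n'$.*

*Proof.* Fix $w$, and put

$$D_k=\|P_{W_k}w\|^2-\|Q_kw\|^2-2\eta(c_k^Tw)^2,\qquad\pi=\|P_{\Omega_k}w\|.$$

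Then $D_0=\frac12\|P_{W_0}w\|^2$. Let $G=C^2-2\gamma CX+2X^2$. Expansion verifies that

$$\begin{aligned}G&=(\ell_\gamma^Tw)^2+(2-\gamma^2)(X-\gamma C)^2\\&=(C-\gamma X)^2+(2-\gamma^2)X^2\\&=2(X-\gamma C/2)^2+(1-\gamma^2/2)C^2.\end{aligned}$$

Since $2-\gamma^2\ge7/16$, we obtain $|\ell_\gamma^Tw|\le\sqrt G$, $|C|\le2.2\sqrt G$ and $|u_k^Tw|\le2\sqrt G$. By (14), $|c^Tw-C|\le5\pi$. Hence

$$(c^Tw)^2\ge C^2-22\pi\sqrt G,\qquad(c_k^Tw)^2\le\beta G+300\pi\sqrt G+22500\pi^2.$$

The three summands of $Q^\gamma$ have mutually orthogonal ranges, and $\|r^\circ a^Tw\|\le0.8\pi$. Use (18), together with $4XS+2\eta C^2=2\eta G$ and $1-\beta=10^6\eta$, to get

$$\begin{aligned}D_k-D_{k-1}&\ge0.36\pi^2+4XS+2\eta(c^Tw)^2-2\eta(c_k^Tw)^2\\&\ge0.3\pi^2-644\eta\pi\sqrt G+2\cdot10^6\eta^2G\\&\ge0.1\pi^2+\eta^2(u_k^Tw)^2.\end{aligned}$$

The last line uses $644\eta\pi\sqrt G\le0.2\pi^2+10^6\eta^2G$. Summing over the rounds and adding $\|P_{W_k^\perp}w\|^2$ proves (20).

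Taking $\Omega_k=\mathbb Rp^\circ$ and $b=0$, we find $\|Q^\gamma\|^2\le1-\eta^2$. Thus $\|M\|\le4/\eta^2\le n$. □

**Lemma 10.** *Step 3 is well defined. After round $k$, all answers given so far are valid for $Q_k$, and*

$$w_i\in W_k,\qquad g_i\in Y_k,\qquad c_k^Tw_i=0\qquad(i\le k).\tag{21}$$

*Proof.* Let $i<k$. By induction, $w_i$ is orthogonal to $a,\tilde c,u_k$, and hence to $\xi_\gamma$ and $\ell_\gamma$. Also, $g_i$ is orthogonal to $r^\circ$ and $v_k$. Therefore

$$Q^\gamma w_i=Qw_i,\qquad(Q^\gamma)^Tg_i=Q^Tg_i.$$

The earlier answers are thus valid for every $Q^\gamma$. These instances belong to $\mathcal M_n'$, so the present subproblem is regular for all of them. Let $\Gamma$ be the connected set of Lemma 5 for this family.

The vector $w^\circ$ is orthogonal to $u_k$ and $\tilde c$. Consequently, for every $\gamma$,

$$Q^\gamma w^\circ=y^\circ,\qquad\ell_\gamma^Tw^\circ=0.\tag{22}$$

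Suppose that (16) fails at every point of $\Gamma$. We consider two cases.

*Case 1: some $(\gamma,z)\in\Gamma$ has $|C|\le3|X|$.* Write $p=p(w)$. By (18), $|\ell_\gamma^Tw|\le3|X|$, so $\|p\|<|X|/50$. Also $|S|\le5\eta|X|$, and

$$\mathcal Rz=\left((X+S)u_k+p,\ (X-S)v_k+r^\circ a^Tp\right).$$

The second component lies in $Y^\perp$. By (14) and (19),

$$\|\mathcal Rz-X(\bar u_k,\bar v_k)\|\le2|S|+1.8\|p\|+2\rho|X|\le|X|/20,$$

$$|c^Tw|\le|C|+5\|p\|\le4|X|.$$

Thus $z\in B_{j,o}$, and $\psi(z)\ge\psi(z^\circ)$ by the choice of orientation. By (22), $(\gamma,z^\circ)$ then belongs to $\Gamma$ and satisfies (16). This is a contradiction.

*Case 2: $|C|>3|X|$ throughout $\Gamma$.* The continuous function

$$C\,\ell_\gamma^Tw=\gamma CX+(1-\gamma^2)C^2$$

is positive at $\gamma=3/4$ and negative at $\gamma=5/4$. Since $\Gamma$ is connected, it vanishes somewhere. At that point $C\ne0$, so $\ell_\gamma^Tw=0$ and (16) holds. This is again a contradiction.

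Hence Step 3 can be performed, and $\|b\|\le150$. Finally, $b^Tw_k=\ell_\gamma^Tw_k$ and $b\perp W$, which gives (21). □

### 4.4. The Lower Bound

**Theorem 2.** *Let $K=\lfloor10^{-7}n^{1/3}\rfloor\ge2$. Consider any deterministic method for $\mathcal M_n'$ that uses regular subproblems (2), as in Section 2.1. There are an instance of $\mathcal M_n'$ and valid answers for which the method either poses at least $K$ subproblems or outputs a point $x$ with both of the following properties:*

*(i) if $x$ is feasible, then $f(x)\ge n/64$;*

*(ii) $\|\min\{x,F(x)\}\|_\infty>1/100$.*

*Proof.* Answer by Algorithm 2 and take the instance defined by $Q_K$. Suppose that the method outputs $x$ after fewer than $K$ subproblems. In each remaining round, use the regular subproblem that fixes this $x$ and minimizes $\|s\|^2$. By Lemma 10, all answers are valid for $Q_K$. The point $(w,y)$ corresponding to $(x,s)=(x,F(x))$ satisfies $c_K^Tw=0$.

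Write $U,V,\bar U,\bar V$ for the final matrices. We first construct a point that traverses the whole chain. Put

$$H=\sqrt{n/(4\eta)},\qquad h_k=\gamma_k\beta^{k-1}H,\qquad\tilde w=-e+Uh.$$

The vector $\tilde w$ is orthogonal to every $\Omega_k$, and $c_0^T\tilde w=H$. If $c_{k-1}^T\tilde w=\beta^{k-1}H$, then the scalars of round $k$ at $\tilde w$ are

$$C=\beta^{k-1}H,\qquad X=h_k,\qquad S=0.$$

By (18), $c_k^T\tilde w=\beta^kH$. It follows by induction that $c_K^T\tilde w=\beta^KH$ and $Q_K\tilde w=Vh$.

Let $\hat w=w-\tilde w$, $\hat y=Q_K\hat w$ and $E=\|\hat w\|^2-\|\hat y\|^2$. Since $\beta^K\ge1/4$, (20) gives

$$E\ge n/32,\qquad\|\hat w-UU^T\hat w\|\le\sqrt{10E},\qquad\|\hat y\|\le\|\hat w\|\le\sqrt E/\eta.\tag{23}$$

The vector $\hat y-VV^T\hat y$ is the orthogonal sum, over all rounds, of the terms $r^\circ a^T\hat w$. The term of round $k$ has norm at most $\|P_{\Omega_k}\hat w\|$. Hence also $\|\hat y-VV^T\hat y\|\le\sqrt{10E}$.

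Next define

$$\bar x=(\bar U+\bar V)h,\qquad\bar s=(\bar U-\bar V)h.$$

Since $h>0$ and the pairs are disjoint, $\bar x,\bar s\ge0$ and $\bar x^T\bar s=0$. With $A=\bar U-U$ and $B=\bar V-V$, the change of variables (11) gives

$$(x-\bar x)^T(s-\bar s)=\|\hat w-Ah\|^2-\|\hat y-Bh\|^2.$$

We have $\|h\|\le625K\sqrt n$. By (12),

$$\rho\|h\|\le3\cdot10^4K^{3/2}\le10^{-6}\sqrt n,\qquad\frac{\rho^2\|h\|}\eta\le\frac{1.44\cdot10^{12}K^3}{\sqrt n}\le10^{-6}\sqrt n.$$

These two estimates are the source of the exponent $1/3$. Split $\hat w$ into its components in the range of $U$ and orthogonal to it. Then (19) and (23) yield

$$|\hat w^TAh|\le\left(\sqrt{10}\,\rho+\rho^2/\eta\right)\|h\|\sqrt E\le5\cdot10^{-6}\sqrt{nE}.$$

The same bound holds for $|\hat y^TBh|$. Therefore

$$(x-\bar x)^T(s-\bar s)\ge E-2\cdot10^{-5}\sqrt{nE}-10^{-12}n\ge E/2\ge n/64.\tag{24}$$

If $x,s\ge0$, the left side is at most $x^Ts$. This proves (i).

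For (ii), let $r=\min\{x,s\}$ and suppose that $\|r\|_\infty\le0.01$. The vectors $x'=x-r$ and $s'=s-r$ are nonnegative and complementary. Monotonicity and $F(e)=e$ give

$$0\le(x-e)^T(s-e)=\|e-r\|^2-(e-r)^T(x'+s'),$$

so $\|x'+s'\|_1\le1.04n$. Moreover, $\|\bar x+\bar s\|_1\le3\sqrt K\|h\|\le n/4$, and $(x'-\bar x)^T(s'-\bar s)\le0$. Hence

$$(x-\bar x)^T(s-\bar s)\le\|r\|^2+0.01(1.04n+0.25n)\le0.013n,$$

which contradicts (24). □

**Corollary 1.** *Let $0<\varepsilon<1/64$. For deterministic methods on $\mathcal M_n$, the optimal worst-case number of regular convex subproblems needed to find a feasible point with gap at most $\varepsilon n$ is $\Omega(n^{1/3})$ and $O(n^{1/3}\log(1/\varepsilon))$, with absolute constants. For fixed $\varepsilon$, it is $\Theta(n^{1/3})$.*

*Proof.* Algorithm 1 is a method for $\mathcal M_n$ by Lemma 2, and $\mathcal M_n'\subset\mathcal M_n$. Apply Theorems 1 and 2. □

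## 5. Examples

The following examples show the scope of Theorem 2.

*Example 1 (evaluations and Newton systems).* Fixing $x=\hat x$ and minimizing $\frac12\|s-\hat s\|^2$ returns $F(\hat x)$ and, through the subgradient, $M^T(F(\hat x)-\hat s)$. With $\hat x=e$, this gives any product with $M^T$. A nonsingular system $(D_1+D_2M)d=r$ is solved by imposing $D_1(x-e)+D_2(s-e)=r$ and minimizing $\|x\|^2+\|s\|^2$. Each operation costs one regular subproblem.

*Example 2 (the filter method of [1]).* Its subproblem minimizes

$$\tfrac12\|r_k+D_1(x-x_k)+D_2(s-F(x_k))\|^2$$

subject to $x\ge0$ and $\|x-x_k\|_\infty\le\Delta_k$, where $r_k$ is the smoothed Fischer–Burmeister residual. The diagonal matrices $D_1,D_2$ are nonsingular because the smoothing parameter is positive, so the subproblem is regular. The rest of an iteration uses a bounded number of the operations in Example 1.

The method therefore needs $\Omega(n^{1/3})$ iterations in the worst case to reach residual $1/100$. This remains true under any deterministic change of the filter, radius or smoothing rules that uses the same information and keeps the smoothing parameter positive.

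*Example 3 (other convex models).* The subproblems of [4, 5], applied to a componentwise reformulation of (1) with consistent convex constraints on $x$, satisfy (3). Their objectives bound the step. Since $\|M\|\le n$ on $\mathcal M_n'$, a redundant bound on $s$ then makes them regular. Minimizing a positive linear combination of all components of $x$ and $F(x)$ over the feasible set is also a regular subproblem.

*Example 4 (linear programming).* Suppose that $M$ is skew-symmetric, as in the optimality conditions of a linear program, and that $F(e)=e$. Then $f(x)=e^T(x+F(x))-n$. A single regular subproblem, minimizing $e^T(x+s)$ subject to $x,s\ge0$, solves (1) exactly. Thus linear programs need one convex subproblem, whereas general monotone problems need $\Omega(n^{1/3})$.

## 6. Conclusions

For monotone LCPs with a centered starting point and fixed accuracy $\varepsilon<1/64$, the deterministic complexity in regular convex subproblems is $\Theta(n^{1/3})$. The upper bound needs only a Gauss–Newton model with a one-sided trust region. The lower bound shows that no other regular convex model, merit function or acceptance rule improves the exponent.

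Two questions are left open: whether the factor $\log(1/\varepsilon)$ is necessary, and whether randomized methods can do better. The constant in Theorem 2 is very small, so that result is asymptotic and does not predict iteration counts at the dimensions tested in [1].
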